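# Uniform central limit theorems for sieved maximum likelihood estimators of rough densities on the unit circle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the maximum likelihood estimator over the nonnegative trigonometric polynomials of degree $H$, based on $n$ i.i.d. observations on the circle. Nickl's uniform central limit theorem for trigonometric sieves requires a density of Sobolev smoothness $t>1/2$. For positive, Hölder continuous densities we obtain such a theorem for every $t>0$, for almost all degrees of the rate-optimal order and for a degree selected from the data. A prescribed sequence of degrees between that order and $n^{1-\varepsilon}$ works for all these densities if and only if $n=O(H^{4t})$. A fully data-driven degree gives the limit theorem for every law over Hölder balls of order $s>1/2$, and for every bounded density over Sobolev balls of order $s>1/2$.

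*Keywords and phrases:* density estimation, plug-in property, sieved maximum likelihood estimator, uniform central limit theorem.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a law $\mathbb P$ on the circle, with empirical measure $\mathbb P_n$. A density estimator, viewed as a random measure $\tilde{\mathbb P}_n$, satisfies the *uniform central limit theorem* (UCLT) over a class of functions $\mathcal F$ if
$$\sqrt n(\tilde{\mathbb P}_n-\mathbb P)\rightsquigarrow\mathbb G\quad\text{in }\ell^\infty(\mathcal F),$$
where $\mathbb G$ is the $\mathbb P$-Brownian bridge. Bickel and Ritov [2] asked for estimators that combine this kind of accuracy with the optimal rate for the density itself. For linear estimators much is known; see Giné and Nickl [9, 10] and Radulović and Wegkamp [15].

For maximum likelihood estimators (MLEs), Nickl [13] proved a UCLT when the model is a Sobolev ball of order $t>1/2$, its members are bounded below by some $\zeta>0$, and the true density $p_0$ is an interior point. Gach and Pötscher [7] allowed $\zeta=0$. Our starting point is Nickl [14, Theorem 2 and Corollary 2], where this model is intersected with the trigonometric polynomials of degree $H$. These proofs use $t>1/2$ in two ways: the model has to be a Donsker class, and the squared error $n^{-2t/(2t+1)}$ has to be $o(n^{-1/2})$. The trigonometric series estimator needs no such restriction [14, Theorem 1].

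We show that the sieved MLE does not need it either, provided the degree is suitably chosen. We maximize over all trigonometric densities of degree $H$, the model of Fernández-Durán [5], with no norm constraint and no positive lower bound. There are three results.

1. For prescribed degrees between the order $n^{1/(2t+1)}$ and $n^{1-\varepsilon}$, the UCLT over Sobolev balls of order $s>1/2$ holds for all positive, Hölder continuous $p_0\in W_2^t$ if and only if $n=O(H^{4t})$. Prescribed degrees thus reach every $t>1/4$ (Theorem 1).
2. For each such density and every $t>0$, all but a vanishing proportion of the degrees of order $n^{1/(2t+1)}$ give both the UCLT and the $L^2$-rate $n^{-t/(2t+1)}$. A good degree can be found from the data (Theorem 2). The same holds for the constrained estimator of [14] at interior densities, if the constant in the degree is small (Corollary 1).
3. One data-driven degree gives the UCLT over Hölder balls of order $s>1/2$ for *every* law, and over Sobolev balls of that order for every bounded density. It also adapts in $L^1$, up to a logarithm, to the smoothness of Sobolev densities bounded away from zero (Theorem 3).

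We do not treat a binding norm constraint, and in particular not the unsieved MLE. For these, [7, 13, 14] remain the references.

When a sieve is linear in the log-density, the MLE reproduces empirical moments exactly (Barron and Sheu [1]). Our sieve has no such identity, and we replace it by an inequality. Let $\hat p_H$ be the MLE and $\ell_n(H)$ the maximal average log-likelihood at degree $H$. For every sample and every trigonometric polynomial $f$ of degree $K\le H$,
$$\Big|\int f\hat p_H\,d\lambda-\mathbb P_nf\Big|\le2\|f\|_\infty\big(\ell_n(H+K)-\ell_n(H-K)\big).\tag{1}$$
Since $\ell_n$ is monotone, the right side is at most degrees $H$ far smaller than the squared error of $\hat p_H$ when $K\ll H$. We have not found (1) in the literature.

## 2. Notations and Definitions

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry the normalized Lebesgue measure $\lambda$. We write $\int g=\int g\,d\lambda$, $\|\cdot\|_r$ for the $L^r(\lambda)$-norm, $\mu f=\int f\,d\mu$, and $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. Arcs are half-open, and $n\ge4$.

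Put $e_k(x)=e^{ikx}$ and $Fg(k)=\int ge_{-k}$. The real trigonometric polynomials of degree at most $H$ form the space $V_H$, and $S_H$ is the Fourier partial sum operator. We use the following classical facts (Zygmund [18]; for the first, Szegő [16]).

- A nonnegative $p\in V_H$ equals $|q|^2$ for some $q$ in the complex span $A_H$ of $e_0,\dots,e_H$ (Fejér–Riesz).
- If $g\in V_H$, then $\|g'\|_r\le H\|g\|_r$ for $r\geq1$, and $\|g\|_\infty^2\le(2H+1)\|g\|_2^2$.
- A $\gamma$-Hölder function is within $O(H^{-\gamma})$ of $V_H$ in sup-norm (Jackson), and $S_H$ has norm $O(\log H)$ on $L^\infty$.

The Sobolev space $W_2^s$ has norm $\|f\|_{s,2}^2=\sum_k(1+k^2)^s|Ff(k)|^2$. For $s>1/2$, $\mathcal U_s$ denotes the continuous functions in its unit ball. For $1/2<s<1$, $\mathcal C_s$ denotes the unit ball of the Hölder space of order $s$, which is bounded in $W_2^{s'}$ for $s'<s$. Both classes are Donsker for every law (Giné [8]). The UCLT therefore follows from $\sqrt n\|\tilde{\mathbb P}_n-\mathbb P_n\|_{\mathcal F}=o_{\mathbb P}(1)$.

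We call $\mathcal F$ *admissible* for $\mathbb P$ if either

- $\mathcal F=\mathcal C_s$ with $1/2<s<1$, and $\mathbb P$ is arbitrary; or
- $\mathcal F=\mathcal U_s$ with $s>1/2$, and $\mathbb P$ has a bounded density.

## 3. Main Results

Define
$$\mathcal P_H=\Big\{p\in V_H:\ p\ge0,\ \int p=1\Big\},\qquad\ell_n(H)=\max_{p\in\mathcal P_H}\mathbb P_n\log p.$$
The maximum exists by compactness and upper semicontinuity. It is nonnegative and nondecreasing in $H$. Let $\hat p_H$ be a maximizer and $d\hat{\mathbb P}_H=\hat p_H\,d\lambda$.

All maximizers take the same positive values at the sample points, by strict concavity of the logarithm. Hence $\hat p_H$ is almost surely unique if $\mathbb P$ has a density and $n>2H$. Otherwise any choice is allowed, with outer probabilities where necessary. Asymptotic statements refer to a fixed law $\mathbb P$.

### 3.1. Prescribed Degrees

**Condition 1.** *For a given $t>0$, the law $\mathbb P$ has a strictly positive density $p_0\in W_2^t$ that is Hölder continuous of some order $\gamma\in(0,1)$.*

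The exponent $\gamma$ may be arbitrarily small. Hölder continuity is automatic for $t>1/2$, so Condition 1 of [14] implies ours. We begin with the rate in strong norms.

**Proposition 1.** *Assume Condition 1, and let $n^\varepsilon\le N=N(n)\le n^{1-\varepsilon}$ for some $\varepsilon>0$ and all large $n$. With probability tending to one, for all $N\le H\le2N$,*
$$\|\hat p_H-p_0\|_\infty\le o(1),\qquad\|\hat p_H-p_0\|_2\le C\sqrt{N/n}+o(N^{-t}),$$
$$\|\hat p_H\|_{t,2}\le\|p_0\|_{t,2}+C\sqrt{N^{2t+1}/n}+o(1).$$
*The $o$-terms are nonrandom, and $C$ depends only on $t$ and on lower and upper bounds for $p_0$.*

Degrees of order $n^{1/(2t+1)}$ thus give the usual rate $n^{-t/(2t+1)}$.

**Theorem 1.** *Let $t>0$, $s>1/2$ and $\varepsilon>0$. Let $H(n)$ be nonrandom, with $n^{1/(2t+1)}=O(H(n))$ and $H(n)=O(n^{1-\varepsilon})$. Then $\hat{\mathbb P}_{H(n)}$ satisfies the UCLT over $\mathcal U_s$ for every $\mathbb P$ obeying Condition 1 if and only if*
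$$n=O\big(H(n)^{4t}\big).\tag{2}$$
*If (2) fails, then for some such $\mathbb P$ we have $\sqrt n\,|(\hat{\mathbb P}_{H(n)}-\mathbb P)e_1|\to\infty$ in probability along a subsequence.*

For $t\ge1/2$, including the endpoint, (2) is automatic. For $1/4<t<1/2$ one can take $H(n)\sim n^{1/(4t)}$. But for $t<1/2$ no prescribed sequence of the rate-optimal order serves all densities. The exceptional degrees in the next subsection are therefore unavoidable.

### 3.2. Typical and Data-Driven Degrees

For integers $H\ge2$ and $K\ge1$ set
$$\Delta_n(H,K)=\ell_n(H+K)-\ell_n\big(\max\{H-K,\lceil H/2\rceil\}\big),\qquad\tau_n(H)=\sup_{K\ge1}\frac{\Delta_n(H,K)}K.$$
These quantities depend only on the data. Define also
$$\alpha(m)=\inf_{p\in\mathcal P_m}\mathbb P\log(p_0/p)$$
if $\mathbb P$ has a density $p_0$, and $\alpha(m)=\infty$ otherwise.

**Condition 2.** *The integers $N=N(n)$ satisfy $N\ge n^\varepsilon$ for some $\varepsilon>0$ and all large $n$, and*
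$$\min\{1,\alpha(\lfloor N/2\rfloor)\}=O(N\log n/n).$$

Condition 2 holds for every law if $N\ge n/\log n$. If $p_0\in W_2^t$ is bounded away from zero, then
$$\alpha(m)=O(m^{-2t}),\tag{3}$$
so Condition 2 holds as soon as $n^{1/(2t+1)}=O(N)$. To obtain (3), use $\mathbb P\log(p_0/p)\le\int(p_0-p)^2/p$, taking for $p$ the Fejér mean of $p_0$ if $t\le1$ and $S_mp_0$ if $t>1$.

**Theorem 2.** *Assume Condition 2. There are nonrandom sets $G_n\subseteq\{N,\dots,2N\}$, depending on $\mathbb P$, with $\#G_n/N\to1$ and the following property. Let $H_n$ be either a nonrandom element of $G_n$ or a minimizer of $\tau_n$ over $\{N,\dots,2N\}$. Then, for every admissible $\mathcal F$,*
$$\sqrt n\,\|\hat{\mathbb P}_{H_n}-\mathbb P_n\|_{\mathcal F}=O_{\mathbb P}\Big((\log n)^4\big(\min\{N,\sqrt n\}^{1/2-s}+n^{-1/2}\big)\Big).\tag{4}$$
*In particular, $\hat{\mathbb P}_{H_n}$ satisfies the UCLT over $\mathcal F$.*

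There is no upper bound on $N$. For $t>1/2$ and $N$ of order $n^{1/(2t+1)}$, the bound (4) agrees up to logarithms with that of the series estimator [14, Corollary 1] for all $s\le t+1$. The bound for the MLE in [14, Corollary 2] stops improving at $s=t$.

The results transfer to the estimator of [14].

**Corollary 1.** *Assume Condition 1 with any $t>0$, and let $0\le\zeta<\min p_0$ and $\|p_0\|_{t,2}<D$. Let $\tilde p_H$ maximize the likelihood over*
$$\{p\in\mathcal P_H:\ p\ge\zeta,\ \|p\|_{t,2}\le D\}.$$
*There is $c_0=c_0(t,D,p_0)>0$ with the following property. If $N\sim cn^{1/(2t+1)}$ with $0<c\le c_0$, and $H_n$ is as in Theorem 2, then $\|\tilde p_{H_n}-p_0\|_2=O_{\mathbb P}(n^{-t/(2t+1)})$, and $\tilde p_{H_n}$ satisfies (4) and the UCLT over $\mathcal U_s$ for every $s>1/2$.*

*Proof.* For small $c_0$, Proposition 1 shows that, with probability tending to one, all $\hat p_H$ with $N\le H\le2N$ satisfy both constraints. Then $\tilde p_H=\hat p_H$ by uniqueness, and Proposition 1 and Theorem 2 apply. □

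The last result needs no knowledge of $\mathbb P$. Its selection rule is in the spirit of the Lepski-type rules that Giné and Nickl [11] use for linear estimators.

**Theorem 3.** *Let $\hat H$ be the smallest integer $H\ge\exp\sqrt{\log n}$ with $\tau_n(H)\le(\log n)^2/n$. Then $\hat H\le76n$, and the following hold.*

1. *For every law $\mathbb P$ and every admissible $\mathcal F$, $\hat{\mathbb P}_{\hat H}$ satisfies the UCLT over $\mathcal F$.*
2. *If (3) holds for some $t>0$, then $\|\hat p_{\hat H}-p_0\|_1=O_{\mathbb P}(n^{-t/(2t+1)}\log n)$.*

## 4. Proofs for Sieved MLEs

The limit theorems all rest on the following statement about an arbitrary fixed sample. Put
$$\kappa_n=n\sup\{\mathbb P_n(I):\ I\text{ an arc with }\lambda(I)=1/n\}\ge1.$$

**Theorem 4.** *Let $H\ge2$ and $m=\min\{H,\sqrt n\}$. Suppose that $a\ge1$, $0\le\beta\le am/n$, and*
$$\Delta_n(H,K)\le\beta+aK/n\quad\text{for all }K\ge1.\tag{5}$$
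*Then, with $C_s$ depending only on $s$,*
$$\sqrt n\,\|\hat{\mathbb P}_H-\mathbb P_n\|_{\mathcal C_s}\le C_s\big(\sqrt n\beta+am^{1/2-s}\big)\qquad(1/2<s<1),$$
$$\sqrt n\,\|\hat{\mathbb P}_H-\mathbb P_n\|_{\mathcal U_s}\le C_s\Big(\sqrt n\beta+a\sqrt{\kappa_n}\,(\log n)\big(m^{1/2-s}+n^{-1/2}\big)\Big)\qquad(s>1/2).$$

If $\mathbb P$ has a bounded density, then $\kappa_n=O_{\mathbb P}(\log n)$. Indeed, each arc $I$ is covered by two cells of a fixed partition into $n$ equal arcs, and the binomial cell counts have bounded exponential moments.

### 4.1. Preliminary Results

This subsection is deterministic, and its constants are absolute. Every nonnegative $g\in V_H$ satisfies
$$\mathbb P_n\log g-\int g+1\le\ell_n(H)\tag{6}$$
and
$$\mathbb P_n(g/\hat p_H)\le\int g.\tag{7}$$
For (6), normalize $g$ and use $\log x\le x-1$. For (7), differentiate the likelihood along the segment from $\hat p_H$ to $g/\int g$. This is the gradient inequality familiar from mixture models (Lindsay [12]).

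**Lemma 1.** *Let $f\in V_K$ with $K\geq1$. If $K\le H$, then (1) holds. For every $K$,*
$$|(\hat{\mathbb P}_H-\mathbb P_n)f|^2\le4\,(\hat{\mathbb P}_H+\mathbb P_n)f^2\cdot\min\{1,\ \ell_n(H+2K)-\ell_n(H)\}.\tag{8}$$

*Proof.* Write $p=\hat p_H$ and $p_-=\hat p_{H-K}$, and let $v\in V_K$ take values in $[0,1]$. The function $g=vp+(1-v)p_-$ is a nonnegative element of $V_{H+K}$. By (6) and concavity of the logarithm,
$$\begin{aligned}\ell_n(H+K)&\ge\mathbb P_n\big[v\log p+(1-v)\log p_-\big]-\int g+1\\&=\ell_n(H-K)+\mathbb P_n\big[v\log(p/p_-)\big]-\int vp+\int vp_-.\end{aligned}$$
The function $vp_-$ is a nonnegative element of $V_H$. Hence $\log x\ge1-1/x$ and (7) give
$$\mathbb P_n\big[v\log(p/p_-)\big]\ge\mathbb P_nv-\mathbb P_n(vp_-/p)\ge\mathbb P_nv-\int vp_-.$$
Thus $(\mathbb P_n-\hat{\mathbb P}_H)v\le\ell_n(H+K)-\ell_n(H-K)$. The choices $v=(1\pm f/\|f\|_\infty)/2$ prove (1).

For (8), let $\phi(x)=1+x+x^2>0$. For all real $x$,
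$$\log\phi(x)\ge1-1/\phi(x)=x-x^3/\phi(x)\ge x-x^2.$$
Applying (6) to $p\,\phi(uf)\in V_{H+2K}$, with $u\in\mathbb R$, gives
$$\ell_n(H+2K)-\ell_n(H)\ge u(\mathbb P_n-\hat{\mathbb P}_H)f-u^2(\mathbb P_n+\hat{\mathbb P}_H)f^2.$$
Optimizing over $u$ yields one bound in (8). The other follows from the Cauchy–Schwarz inequality. □

The next lemma shows that $\tau_n$ is small at most degrees. For $N\ge2$ put
$$\Gamma_n(N)=\sup_{M\ge N}\frac{\ell_n(M)-\ell_n(\lfloor N/2\rfloor)}M.$$

**Lemma 2.** *We have $\Gamma_n(N)\le2/N$. For every $u\ge3$, at most $18N/u$ integers $H\in[N,2N]$ satisfy $\tau_n(H)>u\Gamma_n(N)$.*

*Proof.* Let $m\le M$ and write $\hat p_M=|q|^2$ with $q\in A_M$. Split $q$ into $J=1+\lfloor M/(m+1)\rfloor$ blocks $q_j$ of at most $m+1$ consecutive frequencies. Then $\sum_j|q_j|^2\in\mathcal P_m$ and $\hat p_M\le J\sum_j|q_j|^2$. Therefore
$$\ell_n(M)-\ell_n(m)\le\log J\le M/(m+1),\tag{9}$$
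which proves the first claim.

The second claim is a maximal inequality of Hardy–Littlewood type. Write $\Gamma=\Gamma_n(N)$, which we may assume positive. For $N\le H\le2N$,
$$\Delta_n(H,K)\le(H+K)\Gamma,\tag{10}$$
and this is at most $3K\Gamma$ if $K>H/2$. Each exceptional $H$ thus has some $K\le H/2$ with $\ell_n(H+K)-\ell_n(H-K)>u\Gamma K$.

The corresponding intervals $(H-K,H+K]$ lie in $(\lfloor N/2\rfloor,3N]$. By Vitali's lemma there is a disjoint subfamily, with radii $K_i$, whose threefold dilates cover them all. The number of exceptional degrees is at most
$$6\sum_iK_i\le\frac{6\big(\ell_n(3N)-\ell_n(\lfloor N/2\rfloor)\big)}{u\Gamma}\le\frac{18N}u.\qquad\square$$

To use (8) on Sobolev balls, we must show that $\hat{\mathbb P}_H$ is not much more concentrated than $\mathbb P_n$.

**Lemma 3.** *For all $H,K\ge1$ and $f\in V_K$,*
$$(\hat{\mathbb P}_H+\mathbb P_n)f^2\le C\kappa_n(\log n)^2(1+K/n)\|f\|_2^2.$$

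*Proof.* **Step 1.** Write $\hat p_H=|q|^2$ with $q\in A_H$, and let $u\in A_H$. By (6), the function $z\mapsto\mathbb P_n\log|q+zu|^2-\int|q+zu|^2$ on $\mathbb C$ is maximal at $0$. Differentiation gives the likelihood equation (cf. [6])
$$\mathbb P_n(u/q)=\int u\bar q.\tag{11}$$

The Fejér kernel of degree $H$ is at least $4(H+1)/\pi^2$ on an arc of measure $1/(H+1)$. Applying (7) to its translates gives $\mathbb P_n(1_J/\hat p_H)\le C\lambda(J)$ for arcs $J$ with $\lambda(J)\ge1/(H+1)$. Also $\mathbb P_n(J)\le2\kappa_n\lambda(J)$ if $\lambda(J)\ge1/n$. With $M=\min\{H+1,n\}$, the Cauchy–Schwarz inequality yields
$$\mathbb P_n(1_J/|q|)\le C\sqrt{\kappa_n}/M\qquad\text{whenever }\lambda(J)=1/M.\tag{12}$$

**Step 2.** Fix an arc $I$ with $\lambda(I)=1/n$, and let $I^*$ be its concentric triple. Put $h=q1_I/\|q1_I\|_2$, and let $u$ be the orthogonal projection of $h$ onto $A_H$. By (11),
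$$\hat{\mathbb P}_H(I)^{1/2}=\int h\bar q=\int u\bar q=\mathbb P_n(u/q).$$
By (7), the contribution of $I^*$ to the right side is at most
$$\mathbb P_n(I^*)^{1/2}\big(\mathbb P_n(|u|^2/\hat p_H)\big)^{1/2}\le\sqrt{3\kappa_n/n}.$$
We have $\|h\|_1\le n^{-1/2}$ and $|\sum_{k=0}^He_k(x)|\le\min\{H+1,\pi/|x|\}$ for $|x|\le\pi$. Outside $I^*$ the distance to $I$ is at least $2\pi/n$, so there
$$|u(y)|\le n^{-1/2}\min\{M,\ \pi/\operatorname{dist}(y,I)\}.$$
Partition $\mathbb T$ into $M$ equal arcs and apply (12) to each. The resulting harmonic sum bounds the contribution of $\mathbb T\setminus I^*$ by $C\sqrt{\kappa_n/n}\,\log n$. Hence
$$(\hat{\mathbb P}_H+\mathbb P_n)(I)\le C\kappa_n(\log n)^2/n.$$

**Step 3.** As in Gallagher's proof of the large sieve inequality, use $\sup_If^2\le n\int_If^2+4\pi\int_I|ff'|$. Over a partition into $n$ equal arcs these suprema sum to at most $(n+4\pi K)\|f\|_2^2$. Combined with Step 2, this proves the lemma. □

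### 4.2. Growth of the Likelihood, Rates of Strong Convergence

Let $\rho^2(p,g)=\int(\sqrt p-\sqrt g)^2$. The next lemma uses a standard bracketing argument; cf. Wong and Shen [17].

**Lemma 4.** *If $\mathbb P$ has a density $p_0$, then with probability tending to one*
$$\mathbb P_n\log(p/p_0)+\tfrac12\rho^2(p,p_0)\le19M\log n/n\quad\text{for all }1\le M\le n,\ p\in\mathcal P_M.\tag{13}$$
*Moreover, for every $m$,*
$$\mathbb E\big(\mathbb P_n\log p_0-\ell_n(m)\big)_+\le\alpha(m)+2/n.\tag{14}$$
*For any law $\mathbb P$, Condition 2 implies $\Gamma_n(N)=O_{\mathbb P}(\log n/n)$.*

*Proof.* The Fourier coefficients of a density have modulus at most one. Discretizing them gives a $1/n$-net of $\mathcal P_M$ in sup-norm with at most $(6Mn)^{2M}\le n^{8M}$ elements. Add $1/n$ to each element. Every $p\in\mathcal P_M$ is then dominated by one of the resulting functions $v$, with $\int v=1+1/n$ and $\rho^2(p,v)\le1/n$. For each $v$,
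$$\mathbb E\exp\big(\tfrac n2\mathbb P_n\log(v/p_0)\big)=\Big(\int\sqrt{vp_0}\Big)^n\le\exp\big(\tfrac12-\tfrac n2\rho^2(v,p_0)\big).$$
By Markov's inequality, $\mathbb P_n\log(v/p_0)+\rho^2(v,p_0)\le18M\log n/n$ for all $M\le n$ and all $v$, except with probability at most $2\sum_{M\ge1}n^{-M}$. This implies (13).

For (14), assume $\alpha(m)<\infty$. Choose $p\in\mathcal P_m$ such that $Y=\mathbb P_n\log(p_0/p)$ has mean at most $\alpha(m)+1/n$. Since $\mathbb Ee^{-nY}\le1$, we have $\mathbb EY_-\le1/n$, and (14) follows.

By (13), and by (9) for $M>n$, we have $\ell_n(M)\le\mathbb P_n\log p_0+20M\log n/n$ for all $M\geq1$, with probability tending to one. Together with (14), this proves the last claim along those $n$ with $\alpha(\lfloor N/2\rfloor)<1$. Along the other $n$, Condition 2 gives $1/N=O(\log n/n)$, and Lemma 2 applies. □

For the rest of this subsection and in Section 4.4, assume Condition 1 and consider degrees $n^\varepsilon\le H\le n^{1-\varepsilon}$. In applications we decrease $\varepsilon$ so that this range contains all degrees used. Statements hold for $n\ge n_0(p_0,\gamma,\varepsilon)$. Constants $c,C$ depend only on lower and upper bounds for $p_0$, while $O(\cdot)$ may depend on $p_0$ in any way.

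Put $\theta=n^{-\varepsilon\gamma/8}$ and $r=\sqrt\theta$. Partition $\mathbb T$ into $L=\lceil n^{1-\varepsilon/2}\rceil$ equal arcs. Call a finite measure $Q$ *balanced* if $|Q(I)-\mathbb P(I)|\le\theta/L$ for each of these arcs $I$. Let $E_n$ be the event that $\mathbb P_n$ and all the measures $\mathbb P_n-\delta_{X_i}/n$ are balanced.

Since $n\theta^2/L\ge n^{\varepsilon/4}/2$, Bernstein's inequality for the cell counts gives
$$\Pr(E_n^c)\le n^{-10}\tag{15}$$
whenever the sample is drawn from a density within $\theta/2$ of $p_0$ in sup-norm.

**Lemma 5.** *Let $Q$ be balanced. For $g\in V_{2H}$, $G\in\{g,|g|\}$ and $j\in\{0,1,2\}$,*
$$|(Q-\mathbb P)(Gp_0^{-j})|=O(\theta)\|g\|_1.\tag{16}$$
*In particular, $c\|g\|_2^2\le Qg^2\le C\|g\|_2^2$ for $g\in V_H$. Furthermore, there is $p\in V_H$ with*
$$\|p-p_0\|_\infty\le2r,\qquad Q(g/p)=\int g\quad\text{for all }g\in V_H.\tag{17}$$
*Almost surely on $E_n$, this solution is $\hat p_H$ for $Q=\mathbb P_n$. For $Q=\mathbb P_n-\delta_{X_i}/n$ it is $1-1/n$ times the MLE computed without $X_i$.*

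*Proof.* The oscillations of $G$ on the arcs satisfy
$$L^{-1}\sum_I\operatorname{osc}_IG\le2\pi\|g'\|_1/L\le4\pi H\|g\|_1/L=O(\theta)\|g\|_1.$$
Hence $L^{-1}\sum_I\sup_I|G|\le2\|g\|_1$. Also $\operatorname{osc}_Ip_0^{-j}=O(L^{-\gamma})=O(\theta)$. Now (16) follows by taking $w=Gp_0^{-j}$ in
$$|(Q-\mathbb P)w|\le\sum_I\Big(|Q(I)-\mathbb P(I)|\sup_I|w|+\big(Q(I)+\mathbb P(I)\big)\operatorname{osc}_Iw\Big).$$

Let $\mathcal K$ be the reproducing kernel of $V_H$ for the inner product $\int gh/p_0$. If $\varphi_j$ are the orthonormal polynomials on the circle for the weight $1/p_0$, then
$$\mathcal K(x,y)=e_{-H}(x-y)\sum_{j=0}^{2H}\varphi_j(e^{ix})\overline{\varphi_j(e^{iy})}.$$
For a strictly positive Hölder continuous weight, the $\varphi_j$ are uniformly bounded on the circle [16, Theorem 12.1.3]. The Christoffel–Darboux formula [16, Theorem 11.4.2] then gives $|\mathcal K(x,y)|=O(\min\{H,|e^{ix}-e^{iy}|^{-1}\})$. Thus $\sup_x\|\mathcal K(x,\cdot)\|_1=O(\log n)$.

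For $v\in V_H$ with $\|v\|_\infty\le r$, set $p=S_Hp_0+v$ and define $Tv\in V_H$ by
$$Tv(x)=v(x)+Q\big(\mathcal K(x,\cdot)/p\big)-\int\mathcal K(x,\cdot).$$
Since $\|S_Hp_0-p_0\|_\infty=O(\theta)$, we have $1/p=1/p_0-v/p_0^2+O(\theta)$ uniformly. Moreover,
$$\mathbb P\big(\mathcal K(x,\cdot)/p_0\big)=\int\mathcal K(x,\cdot),\qquad\mathbb P\big(\mathcal K(x,\cdot)v/p_0^2\big)=v(x).$$
Therefore (16) gives $\|Tv\|_\infty=O(\theta\log n)\le r$. By Brouwer's theorem $T$ has a fixed point. It satisfies (17), because the functions $\mathcal K(x,\cdot)$ span $V_H$.

If $Q=\mathbb P_n$, the choice $g=p$ shows that $p\in\mathcal P_H$. Every $g\in\mathcal P_H$ satisfies $\mathbb P_n\log(g/p)\le\mathbb P_n(g/p)-1=0$, so $p$ is the almost surely unique MLE. After normalization, the same argument applies to the reduced samples. □

*Proof of Proposition 1.* Work on $E_n$, where (17) gives the sup-norm bound. Put $p^*=S_Np_0$ and $v=\hat p_H-p^*$. Since $\mathbb P_n(v/\hat p_H)=\int v=0$,
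$$c\|v\|_2^2\le\mathbb P_n\frac{v^2}{\hat p_Hp^*}=(\mathbb P_n-\mathbb P)\frac v{p^*}+\int\frac{v(p_0-p^*)}{p^*}\le\|v\|_2\big(W+C\|p_0-p^*\|_2\big).$$
Here $W=\|n^{-1}\sum_i\xi_i\|_2$, where $\xi_i\in V_{2N}$ represents the functional $g\mapsto(\delta_{X_i}-\mathbb P)(g/p^*)$.

The $\xi_i$ are i.i.d. and centered, with $\|\xi_i\|_2^2\le CN$ and $\mathbb E\langle\xi_i,g\rangle^2\le C\|g\|_2^2$. Hence $\mathbb EW^2\le CN/n$. Separating diagonal and off-diagonal terms gives
$$\operatorname{Var}W^2\le C(N^2/n^3+N/n^2)=o(N^2/n^2).$$
So $\|v\|_2\le C\sqrt{N/n}+C\|p_0-p^*\|_2$ for all $N\le H\le2N$, with probability tending to one. The remaining claims follow from $\|p_0-p^*\|_2=o(N^{-t})$ and $\|\hat p_H\|_{t,2}\le\|p_0\|_{t,2}+(1+4N^2)^{t/2}\|v\|_2$. □

### 4.3. Proofs of Theorems 2, 3 and 4

*Proof of Theorem 4.* Decompose $f=\sum_Kf_K$, where $K$ runs through $1,2,4,\dots$ and $f_K\in V_K$. For $f\in\mathcal C_s$, differences of Jackson approximants give $\|f_K\|_\infty\le C_sK^{-s}$. For $f\in\mathcal U_s$, dyadic Fourier blocks give $\|f_K\|_2\le C_sK^{-s}$ and $\|f_K\|_\infty\le C_sK^{1/2-s}$. Both series converge uniformly. Write $\nu=\hat{\mathbb P}_H-\mathbb P_n$.

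**Bound for $K\le m/2$.** By (1) and (5), $|\nu f_K|\le2\|f_K\|_\infty(\beta+aK/n)$. The sum over these $K$ is at most
$$C_s\big(\beta+am^{1-s}/n\big)\ \text{ for }\mathcal C_s,\qquad C_s\big(\beta+a(\log n)\max\{1,m^{3/2-s}\}/n\big)\ \text{ for }\mathcal U_s.$$

**Bound for $K>m/2$.** Here $\ell_n(H+2K)-\ell_n(H)\le\beta+2aK/n\le4aK/n$. For $\mathcal C_s$, (8) gives
$$|\nu f_K|\le C_s\sqrt{a/n}\,K^{1/2-s}.$$
For $\mathcal U_s$, combine (8) with Lemma 3 and with $(1+K/n)\min\{1,4aK/n\}\le5aK/n$ to get
$$|\nu f_K|\le C_s\sqrt{a\kappa_n/n}\,(\log n)K^{1/2-s}.$$
The powers $K^{1/2-s}$ sum to at most $C_sm^{1/2-s}$.

Adding the two ranges, and using $a\ge1$ and $m\le\sqrt n$, proves the theorem. □

*Proof of Theorem 2.* By Lemma 4, the event $\{\Gamma_n(N)\le(\log n)^{3/2}/n\}$ has probability tending to one. On it, for large $n$, Lemma 2 shows that at most $18N/\sqrt{\log n}$ degrees in $[N,2N]$ violate
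$$\tau_n(H)\le(\log n)^2/n.\tag{18}$$
In particular, a minimizer of $\tau_n$ satisfies (18) with probability tending to one.

Let $\pi_n(H)$ be the probability that (18) fails. Its average $\bar\pi_n$ over $N\le H\le2N$ tends to zero. Put $G_n=\{H:\pi_n(H)\le\sqrt{\bar\pi_n}\}$. Markov's inequality gives $\#G_n/N\to1$.

For either choice of $H_n$, (18) thus holds with probability tending to one. Theorem 4 with $\beta=0$ and $a=(\log n)^2$ gives (4). □

*Proof of Theorem 3.* Lemma 2 with $N=38n$ and $u=19$ provides $H\in[38n,76n]$ with $\tau_n(H)\le1/n$. So $\hat H\le76n$.

Part 1 follows from Theorem 4 with $\beta=0$ and $a=(\log n)^2$, because $\exp\sqrt{\log n}$ grows faster than every power of $\log n$.

For Part 2, take $N=\lceil n^{1/(2t+1)}\rceil$, which satisfies Condition 2. By the preceding proof, $\hat H\le2N$ with probability tending to one. On that event, (18) and (14) give
$$\ell_n(\hat H)\ge\ell_n(2N)-2N(\log n)^2/n\ge\mathbb P_n\log p_0-O_{\mathbb P}\big(N(\log n)^2/n\big).$$
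Now (13) with $M=2N$ yields $\rho^2(\hat p_{\hat H},p_0)=O_{\mathbb P}(N(\log n)^2/n)$. Finally, $\|p-p_0\|_1\le2\rho(p,p_0)$ for every density $p$. □

### 4.4. Proof of Theorem 1

At a prescribed degree we cannot average over $H$, so we estimate the highest Fourier coefficients of $\hat p_H$ directly. The conventions preceding Lemma 5 are in force. Put
$$\omega(H)=\|p_0(\cdot-\pi/H)-p_0\|_2,\qquad\eta=\|p_0-1\|_\infty+r.$$
Parseval's identity and dominated convergence give $\omega(H)=o(H^{-t})$ if $t<1$, and $\omega(H)=O(1/H)$ if $t\ge1$. Since $|e^{-ik\pi/H}-1|\ge2\sin(\pi/8)$ for $H/4\le|k|\le H$, every $g\in L^2$ satisfies
$$\sum_{H/4\le|k|\le H}|Fg(k)|^2\le2\|g(\cdot-\pi/H)-g\|_2^2.\tag{19}$$

**Lemma 6.** *For every $k$ we have $\mathbb E|F\hat p_H(k)-\mathbb EF\hat p_H(k)|^2\le C/n$. Moreover,*
$$\sum_{H/4\le|k|\le H}|\mathbb EF\hat p_H(k)-Fp_0(k)|^2\le C\eta^2\omega(H)^2.$$

*Proof.* **Step 1: deleting one observation.** We use a leave-one-out argument, a device familiar from high-dimensional regression (e.g. [4]). Work on $E_n$. Write $p=\hat p_H$, let $p^{(i)}$ be $1-1/n$ times the MLE without $X_i$, and put $d_i=p-p^{(i)}$. Subtracting the two equations (17) gives
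$$\mathbb P_n\frac{gd_i}{p\,p^{(i)}}=\frac{g(X_i)}{np^{(i)}(X_i)}\qquad(g\in V_H).\tag{20}$$
The choice $g=d_i$ shows that $\|d_i\|_2\le C\sqrt H/n$.

By (16) and (17), the form $B(g,v)=\mathbb P_n(gv/p^2)$ on $V_H$ differs from $\int gv/p_0$ by at most $Cr\|g\|_2\|v\|_2$. It is therefore coercive, and it differs from $\int gv$ by at most $C\eta\|g\|_2\|v\|_2$.

Given $h\in V_H$ with $\|h\|_2\le1$, let $g\in V_H$ solve $B(g,v)=\int hv$ for all $v\in V_H$. Then $\|g\|_2\le C$ and $\|g-h\|_2\le C\eta$. Equation (20) becomes
$$\int hd_i=\frac{g(X_i)}{np^{(i)}(X_i)}-R_i,\qquad R_i=\mathbb P_n\frac{gd_i^2}{p^2p^{(i)}}.\tag{21}$$

Let $\Lambda$ be the supremum of $\sum_i(\int hd_i)^2$ over all such $h$. Taking for $h$ a normalized Dirichlet kernel shows that $\sum_id_i(x)^2\le(2H+1)\Lambda$ for all $x$. By Cauchy–Schwarz,
$$\sum_iR_i^2\le C\max_i\mathbb P_nd_i^2\cdot\mathbb P_n\Big(g^2\sum_id_i^2\Big)\le C(H/n)^2\Lambda.$$
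Hence (21) gives $\Lambda\le C/n+C(H/n)^2\Lambda$, and so $\Lambda\le C/n$. Use (21) once more, with $|1/p^{(i)}-1|\le C\eta$ and $H/n\le\eta$, to obtain
$$\sum_i\Big(\int hd_i-\frac{h(X_i)}n\Big)^2\le\frac Cn\big(\mathbb P_n(g-h)^2+\eta^2\mathbb P_ng^2\big)+C\sum_iR_i^2\le\frac{C\eta^2}n.\tag{22}$$

**Step 2: the variance.** For nonrandom $h$ as above, put
$$Y=\int hp-\mathbb P_nh,\qquad Y_i=\int hp^{(i)}-(\mathbb P_n-\delta_{X_i}/n)h.$$
Both are bounded by $2\sqrt{2H+1}$, and $Y_i$ does not depend on $X_i$. The Efron–Stein inequality [3, Theorem 3.1] gives $\operatorname{Var}Y\le\sum_i\mathbb E(Y-Y_i)^2$. By (22) and (15),
$$\operatorname{Var}Y\le C\eta^2/n\tag{23}$$
under every sampling density within $\theta/2$ of $p_0$. Since $\operatorname{Var}\mathbb P_nh\le C/n$ and $\eta\le C$, the first claim follows.

**Step 3: the mean.** Let $p_1=p_0(\cdot-\pi/H)$ and $p_u=(1-u)p_0+up_1$ for $0\le u\le1$. Since $\|p_u-p_0\|_\infty=O(H^{-\gamma})\le\theta/2$, (23) holds under each $p_u$. As in the proof of the Cramér–Rao inequality,
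$$\Big|\frac d{du}\mathbb E_{p_u}Y\Big|=\Big|\operatorname{Cov}_{p_u}\Big(Y,\sum_i\frac{p_1-p_0}{p_u}(X_i)\Big)\Big|\le C\eta\,\omega(H).$$
Put $b=\mathbb E_{p_0}\hat p_H-S_Hp_0$, so that $\mathbb E_{p_0}Y=\int hb$. The MLE is equivariant under rotations, so $\mathbb E_{p_1}Y=\int h\,b(\cdot-\pi/H)$. Integrating over $u$ and taking the supremum over $h$ gives
$$\|b(\cdot-\pi/H)-b\|_2\le C\eta\,\omega(H).$$
The second claim now follows from (19). □

*Proof of Theorem 1.* **Sufficiency.** Write $H=H(n)$ and work on $E_n$. For $K\le H/2$ put $p=\hat p_{H+K}$ and $\bar p=S_{H-K}p$. Then $\|\bar p-p_0\|_\infty=O(r\log n)$, so $\bar p\in\mathcal P_{H-K}$. By (17), $\mathbb P_n((p-\bar p)/p)=0$. Therefore
$$\Delta_n(H,K)\le\mathbb P_n\frac{p-\bar p}{\bar p}=\mathbb P_n\frac{(p-\bar p)^2}{p\bar p}\le C\sum_{H-K<|k|\le H+K}|Fp(k)|^2.$$
By Lemma 6 and (19), the right side is at most $C\omega(H+K)^2+Z_K$, where $Z_K\ge0$ and $\mathbb EZ_K\le CK/n$. In particular, the maximum $Z$ of $Z_K/K$ over dyadic $K\le H/2$ is $O_{\mathbb P}(\log n/n)$.

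Condition 2 holds with $N=H$. By Lemma 4,
$$a:=1+n\max\{2Z,\ 5\Gamma_n(H)\}=O_{\mathbb P}(\log n).$$
Put $\beta'=C\max_{H\le M\le2H}\omega(M)^2$. Then $\Delta_n(H,K)\le\beta'+aK/n$ for all $K$. For $K\le H/4$ this follows by passing to the next dyadic integer, and for $K>H/4$ it follows from (10). Since (10) also gives $\Delta_n(H,K)\le a(H+K)/n$, inequality (5) holds with
$$\beta=\min\{\beta',aH/n\}.$$

If $t<1$, then $\beta'=o(H^{-2t})=o(n^{-1/2})$ by (2). If $t\ge1$, then $\beta\le(\beta')^{1/3}(aH/n)^{2/3}=O((a/n)^{2/3})$. In both cases $\sqrt n\beta=o_{\mathbb P}(1)$. Thus $\beta\le a\min\{H,\sqrt n\}/n$ with probability tending to one, and Theorem 4 gives $\sqrt n\|\hat{\mathbb P}_H-\mathbb P_n\|_{\mathcal U_s}=o_{\mathbb P}(1)$.

**Necessity.** We first show that, on $E_n$,
$$|(\mathbb P_n-\hat{\mathbb P}_H)e_1|\ge c\,|F\hat p_H(H)|\,|F\hat p_{H+1}(H+1)|.\tag{24}$$
Put $z=\mathbb P_n(e_{H+1}/\hat p_H)$. Equation (17) extends to complex polynomials of degree at most $H$. The only term of $e_1\hat p_H$ of higher degree is $F\hat p_H(H)e_{H+1}$. Hence
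$$(\mathbb P_n-\hat{\mathbb P}_H)e_1=F\hat p_H(H)\,z.$$
For $d=\hat p_{H+1}-\hat p_H$, the equations (17) at both degrees give
$$c|Fd(H+1)|^2\le\mathbb P_n\frac{d^2}{\hat p_H\hat p_{H+1}}=\mathbb P_n\frac d{\hat p_H}-\mathbb P_n\frac d{\hat p_{H+1}}=2\operatorname{Re}\big(Fd(H+1)z\big).$$
So $|z|\ge c|F\hat p_{H+1}(H+1)|$, which proves (24).

Now suppose that (2) fails. This forces $t<1/2$. Choose $n_j\uparrow\infty$ so that $H_j=H(n_j)$ and $b_j=j^{-2}H_j^{-t}$ satisfy
$$n_j\ge j^{10}H_j^{4t},\qquad H_{j+1}>H_j+1,\qquad\sum_{i<j}b_iH_i\le b_jH_j,\qquad b_{j+1}\le b_j/2.$$
This can be done inductively, because $H(n)\to\infty$ and $0<t<1$. For $0<\delta\le1/8$ define
$$p_0(x)=1+\delta\sum_jb_j\big(\cos H_jx+\cos(H_j+1)x\big).$$
Since $\sum_jb_jH_j^t<\infty$, this function belongs to $W_2^t$ and is Hölder continuous of order $t$. Also $\|p_0-1\|_\infty\le4\delta\le1/2$. So Condition 1 holds, and the constants $c,C$ are absolute.

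Let $n=n_j$ and $H\in\{H_j,H_j+1\}$. Then $Fp_0(H)=\delta b_j/2$ and
$$\omega(H)\le C\delta\sum_ib_i\min\{1,H_i/H_j\}\le C\delta b_j.$$
By Lemma 6, the mean of $F\hat p_H(H)$ is within $C(4\delta+r)\delta b_j$ of $\delta b_j/2$. Its standard deviation is $O(n_j^{-1/2})=o(b_j)$. Fix $\delta$ small enough. Then $|F\hat p_H(H)|\ge\delta b_j/4$ for both values of $H$, with probability tending to one. On this event and $E_{n_j}$, (24) gives
$$\sqrt{n_j}\,|(\mathbb P_{n_j}-\hat{\mathbb P}_{H_j})e_1|\ge c\delta^2\sqrt{n_j}\,b_j^2\ge c\delta^2j\to\infty.$$
Since $\sqrt n(\mathbb P_n-\mathbb P)e_1=O_{\mathbb P}(1)$, the asserted divergence follows. The class $\mathcal U_s$ contains nonzero multiples of $\cos x$ and $\sin x$, so the UCLT fails. □
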